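\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\skw}{\operatorname{skew}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Strict saddles can trap gradient descent forever in squared F-norm regularized factorization with a smooth loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a well-conditioned loss and a large enough width, every critical point of the squared F-norm regularized factorization is a global minimizer or a strict saddle. It is commonly inferred that randomly initialized gradient descent finds a global minimizer. We disprove this inference for smooth, non-analytic losses. For each small step size we construct a $C^\infty$ loss, with Hessian within $\delta$ of the identity, for which gradient descent from a small random initialization has only strict saddles as cluster points, with probability tending to one as the initial scale tends to zero. The true matrix has rank $r^*=O(\delta^{-2})$, every width $r\ge r^*$ is allowed, and the KL property of exponent $1/2$ holds at all global minimizers. For a fixed regularization parameter and equal nonzero singular values, the order $\delta\asymp1/\sqrt{r^*}$ is sharp. We also construct one strongly convex loss, not nearly isotropic, whose over-parameterized factorization has a benign landscape and traps an open set of initial points at every small step size. This holds for gradient descent and for accelerated alternating minimization with constant extrapolation.
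\end{abstract}

\section{Introduction}

A standard estimator of a matrix $M^*\in\R^{n\times n}$ of low rank $r^*$ is the solution $\widehat X$ of
\begin{equation}\label{convex}
\min_{X\in\R^{n\times n}}\big\{f(X)+\lambda\|X\|_*\big\},
\end{equation}
where $f$ is a loss function and $\lambda>0$ \cite{RFP}. Large instances are solved in the factored form
\begin{equation}\label{Phi}
\min_{U,V\in\R^{n\times r}}\Big\{\Phi_\lambda(U,V):=f(UV^\T)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.
\end{equation}
We call $r$ the width.

One line of research describes the critical points of \eqref{Phi}. Li, Zhu and Tang \cite{LZT} proved that each of them is a global minimizer or a strict saddle when $r\ge{\rm rank}(\widehat X)$ and the restricted condition number of $\nabla^2f$ is at most $1.5$. With the constant $1.38$, Tao, Pan and Bi \cite{TPB} bounded the squared error of second-order critical points of rank at most $r^*$ by $O(r^*(\lambda^2+\|\nabla f(M^*)\|^2))$. For the fully sampled least squares loss, they also established the Kurdyka-{\L}ojasiewicz (KL) property of exponent $1/2$ at global minimizers. McRae and Zhang \cite{MZ} recently found the sharp condition number for such error bounds at every width.

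A second line concerns algorithms. With a small constant step size, the initial points from which gradient descent converges to a strict saddle form a null set \cite{Lee}, even if the saddles are not isolated \cite{PP}; see also \cite{HLZ}. The restriction on the step size is needed \cite{SM}, and escape may take exponential time \cite{Du}. For unregularized least squares, fast recovery from a small random initialization is known when the restricted isometry constant is $O(1/\sqrt{r^*})$ \cite{SS,SSX}.

The two lines are usually combined to conclude that, for a general well-conditioned $f$, randomly initialized first-order methods reach a global minimizer and hence the error bound; see \cite{LZT} and \cite[Section 1 and Remark 3.1(ii)]{TPB}. This conclusion is a main motivation for the landscape analysis. However, the avoidance theorems of \cite{Lee,PP} concern convergent sequences. Smooth gradient systems can spiral without converging \cite{PdM,AMA}, and several other methods misbehave even on smooth convex functions \cite{BoP}. One might expect the negative curvature at the saddles, or the closeness of $f$ to a squared distance, to make such behavior exceptional in \eqref{Phi}.

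We show that it need not be exceptional. Consider the condition
\begin{equation}\label{iso}
\nabla f(M^*)=0,\qquad(1-\delta)I\preceq\nabla^2f(X)\preceq(1+\delta)I\quad\text{for all }X.
\end{equation}
For small $\delta$ it is stronger than the restricted conditions above. In the first two results below, $\lambda\in(0,1)$ is fixed and the nonzero singular values of $M^*$ equal one.
\begin{itemize}
\item If $\delta\sqrt{r^*}$ is large and $r^*/2$ is odd, then for each step size $\eta\le1/10$ some $C^\infty$ loss satisfies \eqref{iso} and traps gradient descent forever. This happens at every width $r\ge r^*$, with probability tending to one as the initial scale tends to zero (Theorem \ref{main}).
\item If $\delta\sqrt{r^*}$ is small, then for every $C^2$ loss satisfying \eqref{iso}, gradient descent with a small step size finds $\widehat X$ almost surely (Theorem \ref{sharp}).
\item With a larger condition number and $r>n$, a single loss traps an open set of initial points for all small step sizes, although every non-optimal critical point is a strict saddle. This also covers the alternating method of \cite{TPB} with constant extrapolation (Theorem \ref{robust}).
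\end{itemize}
So the landscape is benign for a constant $\delta$, while a convergence guarantee for all smooth losses needs $\delta=O(1/\sqrt{r^*})$. Unlike the delay in \cite{Du}, the failure is permanent and occurs in a fixed dimension.

In both constructions the iterates travel slowly around a circle of strict saddles. Each transverse mode expands on part of a lap but contracts over the whole lap. The spiral that drives the motion is a variant of the classical one in \cite{PdM,AMA}. Changing Lyapunov exponents by exchanging directions is an idea from \cite{Mil,BV}. The work here is to realize these effects in \eqref{Phi} with a convex loss, and in particular under \eqref{iso}.

\medskip
\noindent{\bf Notation:} $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\mathbb O^n$ is the orthogonal group, and $\sym X$, $\skw X$ are the symmetric and skew parts of $X$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $W=(U;V)$. A strict saddle is a critical point whose Hessian has a negative eigenvalue. Smooth means $C^\infty$, and a function is flat on a set if it vanishes there with all its derivatives. We fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$.

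\section{Preliminaries}

\subsection{Two first-order methods}

Gradient descent (GD) is the iteration $W^{k+1}=W^k-\eta\nabla\Phi_\lambda(W^k)$. Here
\[
\nabla\Phi_\lambda(W)=\Xi(UV^\T)W,\qquad\Xi(X):=\begin{pmatrix}\lambda I&\nabla f(X)\\\nabla f(X)^\T&\lambda I\end{pmatrix}.
\]
The accelerated alternating method (AAL) with parameter $\beta\in[0,1)$ starts from $W^{-1}=W^0$, puts $\widetilde W^k=W^k+\beta(W^k-W^{k-1})$, and computes
\[
U^{k+1}=\widetilde U^k-\eta\nabla_1\Phi_\lambda(\widetilde U^k,V^k),\qquad
V^{k+1}=\widetilde V^k-\eta\nabla_2\Phi_\lambda(U^{k+1},\widetilde V^k).
\]
This is \cite[Algorithm 1]{TPB} with $\beta_k\equiv\beta$ and $\eta=1/(L_F+\lambda)$.

Let the state $Y$ be $W^k$ for GD and $(W^k;W^{k-1})$ for AAL. Both methods have the form $Y^+=G(YY^\T)Y$, where $G$ is smooth if $f$ is. Hence $\Sigma=YY^\T$ evolves by the map
\begin{equation}\label{Gamma}
\Gamma(\Sigma):=G(\Sigma)\,\Sigma\,G(\Sigma)^\T,
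\end{equation}
which does not depend on the width.

\subsection{Properties of critical points of $\Phi_\lambda$}

Every critical point satisfies $U^\T U=V^\T V$ \cite[Lemma 2.2]{TPB}. We use the following special case of the landscape theorem in \cite{LZT}.

\begin{lemma}\label{benign}
Let $f$ be $C^2$ and satisfy \eqref{iso} with $\delta\le1/5$, and let $r\ge{\rm rank}(\widehat X)$. Then every critical point of $\Phi_\lambda$ is a strict saddle or a global minimizer with $UV^\T=\widehat X$.
\end{lemma}

Our examples have the form
\begin{equation}\label{fg}
f(X)=g(\sym X)+\tfrac12\|\skw X\|_F^2,\qquad g:\mathbb S^n\to\R.
\end{equation}

\begin{lemma}\label{hess}
Let $f$ have the form \eqref{fg}. Let $A\in\R^{n\times h}$ satisfy $A^\T A=dI$ with $d>0$, and suppose that $S:=\nabla g(AA^\T)+\lambda I$ satisfies $SA=0$. Then $U=V=[A\ \ 0]$ is a critical point. Its Hessian does not couple the first $h$ columns with the others, and the following hold.
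\begin{itemize}
\item[(i)] On each of the last $r-h$ columns, its eigenvalues are those of $S$ and $2\lambda I-S$.
\item[(ii)] Suppose $-sdI\preceq S\preceq\lambda I$ with $s\ge0$. For a direction $\Delta=(P+Q;P-Q)$ in the first $h$ columns, put $E=AP^\T+PA^\T$. Then
\[
\nabla^2\Phi_\lambda(\Delta,\Delta)\ge\nabla^2g(AA^\T)(E,E)-s\|E\|_F^2+2\lambda\|Q\|_F^2.
\]
\item[(iii)] Let $A(p)$ be a smooth family as in (ii) such that $A(p)A(p)^\T$ is an embedded surface. Suppose that $\nabla^2g(E,E)>s\|E\|_F^2$ for all $E\ne0$ normal to it. Then for $r=h$ the Hessian is positive semidefinite, and its kernel is the tangent space of $\{(A(p)O;A(p)O):O\in\mathbb O^h\}$, with $p$ varying.
\end{itemize}
\end{lemma}

\begin{proof}
The gradient is $([SA\ \ 0];[SA\ \ 0])=0$. For a general direction $(P+Q;P-Q)$, let $P_1,Q_1$ be the first $h$ columns and $E=AP_1^\T+P_1A^\T$. The Hessian form equals
\[
\nabla^2g(E,E)+\|Q_1A^\T-AQ_1^\T\|_F^2+2\langle S,PP^\T\rangle+2\langle2\lambda I-S,QQ^\T\rangle.
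\]
This gives the decoupling and (i). Let $\Pi$ project onto $\col(A)^\perp$. Then $S=\Pi S\Pi$ and $\|E\|_F^2\ge2d\|\Pi P_1\|_F^2$, which gives (ii).

The manifold in (iii) consists of critical points, so its tangent space lies in the kernel. After subtracting a tangent vector from $\Delta$, we may assume that $E$ is normal to the surface. By (ii), the form is positive unless $Q=0$ and $E=0$. In that case $P=A\Omega$ with $\Omega$ skew, so $\Delta$ is tangent.
\end{proof}

\subsection{A trapping lemma}\label{sec-trap}

Let $p=(\theta,\rho)\in(\R/\mathbb Z)\times\R$. For a large real lift of $\theta$, put
\[
\omega(\theta):=e^{-\sqrt\theta},\qquad y:=\theta^3(\rho-1/\theta).
\]
If $\theta_*$ is large, the strip $\{\theta\ge\theta_*,\ |y|\le\sqrt\theta\}$ winds around the cylinder without overlap. Indeed, its half-width is $\theta^{-5/2}$ and consecutive turns are about $\theta^{-2}$ apart. On this strip let
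\[
\psi(p):=\big(1-\chi(\theta-\theta_*)\big)\,\chi\big(y/\sqrt\theta\big)\Big(\int_\theta^\infty\omega(t)\,dt+\frac{\omega(\theta)y^2}{2\theta^3}\Big),
\]
and let $\psi=0$ elsewhere. Each derivative is bounded by a power of $\theta$ times $\omega(\theta)$. So $\psi$ is smooth and flat on $\{\rho=0\}$, and it tends to zero in every $C^k$ norm as $\theta_*\to\infty$. For bounded $y$ and large $\theta$,
\begin{equation}\label{gradpsi}
\nabla\psi=\omega(\theta)\big(-1+O(\theta^{-2}),\ y\big)^\T.
\end{equation}

Consider a smooth map \eqref{Gamma} on $\mathbb S^{\bar n}$. Let $\mathcal P$ be the manifold of positive semidefinite matrices of rank $h$. Let $\mathcal T=\{\Sigma(p):|\rho|<1/4\}$ be an embedded cylinder in $\mathcal P$, and let $\mathcal C$ be its circle $\rho=0$. We make three assumptions near $\mathcal C$.
\begin{itemize}
\item[(A1)] $\Gamma(\Sigma(p))=\Sigma(p)+J(p)\nabla\psi(p)$ for a smooth family of linear maps $J(p)$. In particular, $\Gamma$ fixes $\mathcal C$ and locally preserves $\mathcal P$, and $D\Gamma$ is the identity on $T\mathcal T$ along $\mathcal C$.
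\item[(A2)] At $\Sigma(\theta,0)$ we have $T\mathcal P=T\mathcal T\oplus E_\theta$, where $D\Gamma$ preserves $E_\theta$ and has spectral radius less than one on it. The $T\mathcal T$ component of $J(\theta,0)$ is $-D\Sigma\cdot K(\theta)$, where the $2\times2$ matrix $K$ satisfies $K_{22}>0$ and $v:=\det K/K_{22}>0$.
\item[(A3)] There is a locally invariant submanifold $\mathcal D$ with $\mathcal T\subseteq\mathcal D\subseteq\mathcal P$. Over $\mathcal D$, the maps
\[
\overline G(\Sigma):\R^{\bar n}/\col(\Sigma)\to\R^{\bar n}/\col(\Gamma(\Sigma))
\]
induced by $G(\Sigma)$ preserve a smooth flag of subbundles, so they are block triangular. At $\Sigma(\theta,0)$, the $i$th diagonal block has spectral radius at most $e^{b_i(\theta)}$, where $b_i$ is continuous and $\int_0^1b_i/v\,d\theta<0$.
\end{itemize}

Call a point \emph{trapped} if its orbit is bounded and has exactly $\mathcal C$ as its set of cluster points. The next lemma is proved in Appendix A.

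\begin{lemma}\label{trap}
Assume (A1)--(A3). Put $y_*=K_{21}/K_{22}$ and $p_0=(\theta_0,\ \theta_0^{-1}+y_*(\theta_0)\theta_0^{-3})$. For all large $\theta_0$, every point of $\mathcal P$ within distance $\theta_0^{-4}$ of $\Sigma(p_0)$ has a neighborhood in $\mathbb S^{\bar n}$ consisting of trapped points.
\end{lemma}

\section{Nonconvergence for nearly isotropic losses}

\begin{theorem}\label{main}
Fix $\lambda\in(0,1)$ and put $q=\lceil6/\lambda\rceil$. There is a constant $C_\lambda$ with the following property. Let $\delta,\eta\in(0,1/10]$, let $h\ge C_\lambda\delta^{-2}$ be odd, and put $r^*=2h$ and $n=(q+2)h$. Then there are an orthogonal projector $M^*\in\R^{n\times n}$ of rank $r^*$ and a smooth $f\ge0$ satisfying \eqref{iso} such that, for every $r\ge r^*$:
\begin{itemize}
\item[(i)] Every critical point of $\Phi_\lambda$ is a strict saddle or a global minimizer. At each global minimizer, $UV^\T=\widehat X=(1-\lambda)M^*$ and $\Phi_\lambda$ has the KL property of exponent $1/2$.
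\item[(ii)] There is a nonempty open set $\mathcal O$ of initial points from which GD with step size $\eta$ is bounded and does not converge. Every cluster point is a critical point with a Hessian eigenvalue $-(1-\lambda)$, and
\[
\lim_{k\to\infty}\|U^k(V^k)^\T-M^*\|_F^2=\tfrac12(1+\lambda^2)\|M^*\|_F^2.
\]
\item[(iii)] For almost every $\overline W$, we have $\alpha\overline W\in\mathcal O$ for all small $\alpha>0$. Hence, if $W^0$ has independent $N(0,\alpha^2)$ entries, then $\mathbb P\{W^0\in\mathcal O\}\to1$ as $\alpha\to0$.
\end{itemize}
\end{theorem}

\subsection{Construction of the loss}

Put $d=1-\lambda$. In this subsection, $c$ and $C$ depend only on $\lambda$. Split $\R^n$ into $h$ blocks $\R^{2+q}$, indexed by the integers $|j|\le(h-1)/2$. On each block let $M^*=\Diag(1,1,0,\dots,0)$.

\medskip
\noindent{\bf Step 1: a long torus with a wide tubular neighborhood.}
For $p=(\theta,\rho)\in(\R/\mathbb Z)\times(\R/\pi\mathbb Z)$, put $a_j=\pi j\theta+\rho$ and
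\[
x_j=(\cos a_j,\sin a_j,0)^\T,\qquad x_j^\perp=(-\sin a_j,\cos a_j,0)^\T,\qquad X(p)=d\bigoplus_jx_jx_j^\T.
\]
For $|t|\le1/2$ we have
\[
\|X(\theta+t,\rho+u)-X(\theta,\rho)\|_F^2=d^2h\big(1-D_h(t)\cos2u\big),\qquad D_h(t)=\frac{\sin\pi ht}{h\sin\pi t}.
\]
Here $0\le D_h(t)\le1-c(ht)^2$ if $|ht|\le1$, and $|D_h(t)|\le1/2$ otherwise. Use the coordinates $(h\theta,\rho)$. Then the map $h^{-1/2}X(p)$ sends points at distance $l$ to points at distance at least $c\min(1,l)$, and its derivatives of each order are bounded independently of $h$.

It follows that the torus has a tubular neighborhood in $\mathbb S^n$ of radius $R=c\sqrt h\le d\sqrt h/2$. For $X$ in this tube, let $\hat p$ be the parameter of the nearest point and put $N=X-X(\hat p)$. The $k$th derivatives of $\hat p$, in the coordinates $(h\theta,\rho)$, are $O(h^{-k/2})$.

\medskip
\noindent{\bf Step 2: exchanging directions, one block at a time.}
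Let $e_0,\dots,e_q$ be the standard basis of $\R^{1+q}$. We define smooth paths $O(s)\in\mathbb O^{1+q}$ and $L(s)$ for $s\in[0,q]$, constant near the integers, with $O(0)=I$. On $[i-1,i]$, the diagonal matrix $L(s)$ moves along the segment from $e_{i-1}e_{i-1}^\T$ to $e_ie_i^\T$. On the same interval, $O(s)$ is $O(i-1)$ times a rotation of the $(e_{i-1},e_i)$ plane whose angle goes from $0$ to $\pi/2$. Then
\begin{equation}\label{idle}
O(i)L(i)O(i)^\T=e_0e_0^\T\qquad(i=0,\dots,q).
\end{equation}

Divide the circle of $\theta$ into $2q$ equal arcs, and each arc into $h$ equal slots, one for each block. Let $s_j(\theta)$ pass smoothly through the values $0,1,\dots,q,\dots,1,0$. It makes its $k$th move in the interior of the slot of block $j$ in the $k$th arc, always with the same profile, and is constant otherwise. Each diagonal entry of $L(s_j(\theta))$ vanishes outside four arcs, so
\begin{equation}\label{average}
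\int_0^1L_{ii}(s_j(\theta))\,d\theta\le2/q<\lambda.
\end{equation}

Let $Z_j$ have as columns $x_j^\perp$ and the last $q$ coordinate vectors of the block. Put
\[
F_j(p)=[\,x_j\ \ Z_jO(s_j)\,]\in\mathbb O^{2+q},\qquad
S^0(p)=\bigoplus_jF_j\Diag\big(0,\lambda I-L(s_j)\big)F_j^\T.
\]
We use these formulas for $\theta\in[0,1]$. Since $O(s_j)=I$ near the endpoints, $F_j$ is smooth on the torus up to the signs of its columns. These signs will not matter. We have
\begin{equation}\label{S0}
S^0(p)X(p)=0,\qquad-dI\preceq S^0(p)\preceq\lambda I.
\end{equation}

Put $B^0(p)=S^0(p)-\lambda I-X(p)+M^*$. Then $B^0(p)X(p)=0$, so $B^0$ is normal to the torus. By \eqref{idle}, the $j$th block of $B^0$ vanishes when $s_j$ is an integer. Thus at most one block is nonzero at any point, and the $C^2$ norm of $B^0$ in the coordinates $(h\theta,\rho)$ is at most $C$. Define
\[
\phi_1(X)=\chi(\|N\|_F/R)\Big(\langle B^0(\hat p),N\rangle+\frac1{2\sqrt h}\|N\|_F^2\Big)
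\]
in the tube, and $\phi_1=0$ outside. Step 1 gives $\|\nabla^2\phi_1\|\le C/\sqrt h$. We take $C_\lambda$ so large that this is at most $\delta/3$ and $R\ge d$. On the torus, $\nabla\phi_1=B^0$.

\medskip
\noindent{\bf Step 3: exact motion along the torus.}
Define $\gamma(p)=p+(t,u)$, where $(t,u)$ is the small solution of
\begin{equation}\label{gamma}
\nabla\psi(p)=-\frac{2d}\eta\sum_j\binom{\pi j}1\sin(\pi jt+u).
\end{equation}
It exists by the inverse function theorem when $\theta_*$ is large. Since $\sum_jj=0$,
\begin{equation}\label{K}
\gamma(p)=p-K\nabla\psi+O(\|\nabla\psi\|^3),\qquad K=\frac\eta{2d}\Diag\Big(\frac1{\pi^2\sum_jj^2},\frac1h\Big).
\end{equation}

Next choose symmetric matrices $S_j(p)$ such that
\begin{equation}\label{triangular}
F_j(\gamma(p))^\T\big(I-\eta S_j(p)\big)F_j(p)\ \text{ is upper triangular},
\end{equation}
with diagonal entries $1$ and $1+\eta(L_{ii}(s_j(\theta))-\lambda)$ for $0\le i\le q$. This is a square linear system for $S_j$. When $\gamma(p)=p$, it prescribes the lower triangle of a symmetric matrix, and its unique solution is the $j$th block of $S^0$. So for large $\theta_*$ it has a unique solution, which is a smooth function of $(p,\nabla\psi(p))$.

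Put $S=\bigoplus_jS_j$. Then $S-S^0$ is flat on $\{\rho=0\}$ and tends to zero in $C^2$ as $\theta_*\to\infty$. The first column of \eqref{triangular} says that
\begin{equation}\label{transport}
(I-\eta S_j(p))x_j(p)=x_j(\gamma(p)).
\end{equation}
Hence $(x_j^\perp)^\T S_jx_j=-\eta^{-1}\sin(\pi jt+u)$, and \eqref{gamma} becomes $\langle S-S^0,\partial X(p)\rangle=\partial\psi(p)$ for both partial derivatives. Therefore
\[
\phi_2(X)=\chi(2\|N\|_F/d)\big(\psi(\hat p)+\langle S(\hat p)-S^0(\hat p),N\rangle\big)
\]
has gradient $S-S^0$ on the torus. Fix $\theta_*$ so large that $\|\nabla^2\phi_2\|\le\delta/3$.

\medskip
\noindent{\bf Step 4: a bias at the origin.}
Let $p_0=(\theta_0,1/\theta_0)$, with $\theta_0$ to be chosen later, and put $\Pi_0=X(p_0)/d$. Define
\[
\phi_3(X)=-\kappa\,\chi(2\|X\|_F/d)\langle\Pi_0,X\rangle.
\]
Choose $\kappa>0$, independently of $\theta_0$, so that $\|\nabla^2\phi_3\|\le\delta/3$ and $\|\nabla\phi_3\|\le d/8$. Finally, let $f$ be given by \eqref{fg} with
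\[
g(X)=\tfrac12\|X-M^*\|_F^2+\phi_1(X)+\phi_2(X)+\phi_3(X).
\]
By construction,
\begin{equation}\label{jet}
\nabla g(X(p))+\lambda I=S(p).
\end{equation}

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf Part (i).} The matrices $M^*$ and $dM^*$ are at distance at least $d\sqrt h$ from the torus and from the origin. So $f=\frac12\|\cdot-M^*\|_F^2$ near both. This gives \eqref{iso}, $f\ge0$ and $\widehat X=dM^*$. Lemma \ref{benign} now describes the critical points.

The global minimizers form one $\mathbb O^r$ orbit. Apply Lemma \ref{hess}(i)--(ii) there, with $2h$ in place of $h$, $S=\lambda(I-M^*)$ and $s=0$. The kernel of the Hessian is then exactly the tangent space of the orbit. So near the orbit the objective gap is at most a constant times the squared distance to it, and the gradient norm is at least a constant times the distance. This is the KL property of exponent $1/2$.

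\medskip
\noindent{\bf Part (ii).} Let $A(p)=\sqrt d\bigoplus_jx_j$, $W(p)=(A(p);A(p))$ and $\Sigma(p)=W(p)W(p)^\T$. By \eqref{transport} and \eqref{jet}, $\Gamma(\Sigma(p))=\Sigma(\gamma(p))$. This gives (A1), with the constant matrix $K$ in \eqref{K}. In particular, $y_*=0$ and $v$ is constant.

By flatness, $\phi_2$ does not affect any derivative along $\mathcal C$. Without $\phi_2$, Lemma \ref{hess}(iii) applies with $s=1$, by \eqref{S0} and because $\nabla^2g(E,E)=(1+h^{-1/2})\|E\|_F^2$ for normal $E$. Also $\|\nabla^2\Phi_\lambda\|\le5$ at these points. The restriction of $D\Gamma$ to $T\mathcal P$ is $I-\eta\nabla^2\Phi_\lambda$ at width $h$, taken modulo the $\mathbb O^h$ directions. Its eigenvalues on $T\mathcal P/T\mathcal T$ therefore lie in $(0,1)$. This proves (A2).

For (A3), take $\mathcal D=\mathcal T$. There $G=I-\eta\Xi$ preserves the subspaces $\{(w;-w)\}$ and $\{(w;w)\}$. On the first it acts as $I-\eta(2\lambda I-S)$, whose spectral radius along $\mathcal C$ is at most $1-\eta\lambda$. On the second it acts as $I-\eta S$, which is triangular by \eqref{triangular}. Passing to the quotient removes the vectors $x_j$. The remaining diagonal entries are positive and at most $\exp(\eta(L_{ii}(s_j(\theta))-\lambda))$. So \eqref{average} gives (A3).

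Let $\mathcal O$ be the set of $W$ for which $WW^\T$ lies in the interior of the trapped set. It is open, and nonempty by Lemma \ref{trap}. It also contains every point whose orbit enters it. Each cluster point of an orbit from $\mathcal O$ has the form $[W(\theta,0)\ \ 0]O$ with $O\in\mathbb O^r$. Since $r>h$ and $S^0$ has the eigenvalue $-d$, Lemma \ref{hess}(i) gives the stated Hessian eigenvalue. Finally, $\|X(p)-M^*\|_F^2=h(1+\lambda^2)$.

\medskip
\noindent{\bf Part (iii).} Let $\mathcal E=\{(U;U):\col(U)\subseteq\col(\Pi_0)\}$. We first show that, for large $\theta_0$,
\begin{equation}\label{basin}
(U;U)\in\mathcal E,\quad{\rm rank}(U)=h,\quad\|U\|^2<d\quad\Longrightarrow\quad(U;U)\in\mathcal O.
\end{equation}

Omit $\phi_2$ for the moment, and put $X=UU^\T$. The point $X(p_0)$ maximizes $\langle X,X(p)\rangle$, so it is nearest to $X$ on the torus. Differentiating $B^0(p)X(p)=0$ gives $\Pi_0(\partial B^0(p_0))\Pi_0=0$. Hence $\langle B^0,N\rangle=\langle\partial B^0,N\rangle=0$ at $X$, and
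\[
\nabla\phi_1(X)\Pi_0=\mu(X-d\Pi_0)
\]
for a scalar $\mu$ with $|\mu|\le C/\sqrt h\le1/4$. The matrix $\nabla\phi_3(X)$ is a combination of $\Pi_0$ and $X$, and it vanishes unless $\|X\|\le d/2$. Thus $\mathcal E$ is invariant, and each nonzero eigenvalue $\sigma<d$ of $X$ evolves by
\[
\sigma^+=\sigma\big(1+\eta b(d-\sigma)\big)^2\quad\text{for some }b\in[\tfrac12,2].
\]
Since $2\eta b(d-\sigma)<\ln(d/\sigma)$, all these eigenvalues increase to $d$. Once they exceed $d/2$, they converge at a geometric rate independent of $\theta_0$.

Now restore $\phi_2$. The orbit is unchanged until $\|X-X(p_0)\|_F<d/2$ first holds. From that time, the orbit without $\phi_2$ comes within $\theta_0^{-5}$ of $\Sigma(p_0)$ in $O(\ln\theta_0)$ steps. Along it $\hat p=p_0$, so by flatness $\nabla\phi_2$ is smaller than every power of $1/\theta_0$. The map $\Gamma$ is Lipschitz on bounded sets, uniformly in $\theta_0$. Errors therefore grow by at most a fixed power of $\theta_0$ during these steps. So the true orbit, which lies in $\mathcal P$, comes within $\theta_0^{-4}$ of $\Sigma(p_0)$. Since $\phi_3$ vanishes near the torus, the map in Lemma \ref{trap} does not depend on $\theta_0$ near $\mathcal C$. The lemma gives \eqref{basin}, and we fix such a $\theta_0$.

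It remains to follow the orbit out of the origin. There the derivative of the GD map is symmetric and positive definite. Its top eigenvalue is $\xi=1+\eta(d+\kappa)$, with eigenspace $\mathcal E$, and the others are at most $\xi'=1+\eta d$. The nonlinear remainder is $O(\|W\|_F^3)$, has derivative $O(\|W\|_F^2)$, and preserves $\mathcal E$ near the origin.

Let $\Pi$ be the orthogonal projection onto $\mathcal E$. For almost every $\overline W$, the matrix $\Pi\overline W$ has rank $h$. Fix such a $\overline W$, normalized by $\|\overline W\|_F=1$, and let $W^0=\alpha\overline W$. For small $\varepsilon$, induction and summation of geometric series give, as long as $\alpha\xi^k\le\varepsilon$,
\[
\|W^k\|_F\le2\alpha\xi^k,\qquad\|W^k-\Pi W^k\|_F\le2\alpha(\xi')^k,\qquad\|\Pi W^k-\alpha\xi^k\Pi\overline W\|_F=O(\varepsilon^2)\alpha\xi^k.
\]
Fix $\varepsilon$ small in terms of $\overline W$, and let $k(\alpha)$ be the last such index. As $\alpha\to0$, every cluster point of $W^{k(\alpha)}$ lies in $\mathcal E$, has rank $h$, and has norm at most $2\varepsilon$. By \eqref{basin} it lies in the open set $\mathcal O$. Hence $W^{k(\alpha)}\in\mathcal O$, and so $W^0\in\mathcal O$, for all small $\alpha$. The probability statement follows by dominated convergence.\qed

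\begin{remark}
{\bf(i)} The loss satisfies the hypotheses of \cite[Theorem 3.1]{TPB}. The bound there is $O(\lambda^2r^*)$, while the squared error of the trapped iterates tends to a limit above $r^*/2$. The ratio is arbitrarily large for small $\lambda$. The gradients tend to zero, so a first-order stopping test does not detect the failure.

{\bf(ii)} Smoothness cannot be replaced by analyticity. For an analytic or semialgebraic $f$, bounded GD sequences with a small step size converge \cite{AMA,ABS}, and then \cite{Lee} applies. In particular, the least squares loss is not affected. The theorem shows that the KL property at global minimizers cannot replace the KL property at saddles.
\end{remark}

\subsection{Sharpness of the dependence on the rank}

\begin{theorem}\label{sharp}
Fix $\lambda\in(0,1)$. There is $c_\lambda>0$ with the following property. Let $M^*$ have rank $r^*$ and all nonzero singular values equal to one. Let $f$ be $C^2$ and satisfy \eqref{iso} with $\delta\le c_\lambda/\sqrt{r^*}$, and let $r\ge r^*$. For each $R_0>0$ there is $\eta_0=\eta_0(\lambda,r^*,R_0)>0$ such that, for $0<\eta\le\eta_0$ and almost every $W^0$ with $\|W^0\|_F\le R_0$, GD satisfies $U^k(V^k)^\T\to\widehat X$.
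\end{theorem}

\begin{proof}
{\bf Step 1: a spectral gap at the saddles.} Let $W$ be critical, $X=UV^\T$ and $d=1-\lambda$. Since $\langle\nabla f(X),X\rangle=-\lambda\|U\|_F^2\le0$,
\[
(1-\delta)\|X-M^*\|_F^2\le-\langle\nabla f(X),M^*\rangle\le(1+\delta)\sqrt{r^*}\,\|X-M^*\|_F.
\]
Hence $M'=X-\nabla f(X)$ satisfies $\|M'-M^*\|\le\delta\|X-M^*\|_F\le3c_\lambda$.

By balance and criticality, each singular triple $(u,\sigma,w)$ of $X$ with $\sigma>0$ gives a singular triple $(u,\sigma+\lambda,w)$ of $M'$. If $c_\lambda$ is small, it follows that $|\sigma-d|\le3c_\lambda$ and ${\rm rank}(X)\le r^*$. If ${\rm rank}(X)=r^*$, the other singular values of $M'$ are below $\lambda$. Then $-\nabla f(X)\in\lambda\partial\|X\|_*$, so $X=\widehat X$.

Suppose that ${\rm rank}(X)<r^*$. Round the singular values of $M'$ to $0$ or $1$, and the nonzero singular values of $U,V$ to $\sqrt d$. This gives a critical point for a loss $\frac12\|\cdot-M''\|_F^2$. The Hessian of the factored objective changes by $O(c_\lambda)$ in operator norm, with a constant depending only on $\lambda$. After orthogonal changes of bases, Lemma \ref{hess} applies to the new point with $s=1$. It shows that $-d$ is an eigenvalue and that there is no other negative eigenvalue.

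The non-optimal critical points therefore form a compact set $\mathcal Z$. Near $\mathcal Z$, the Hessian has an eigenvalue below $-3d/4$ and none in $[-3d/4,-d/4]$. Let $\Pi(W)$ be the continuous spectral projector for the eigenvalues below $-3d/4$.

{\bf Step 2: a cone argument.} Choose $\eta_0$ so that GD has sufficient decrease and stays in a ball on which $\eta\|\nabla^2\Phi_\lambda\|<1$. Consider the cone of $\Delta$ with $\|\Pi(W)\Delta\|_F\ge\|\Delta-\Pi(W)\Delta\|_F$. Let $\Delta^+$ be the difference of the next iterates of $W+\Delta$ and $W$.

By the spectral gap and uniform continuity, there are $l>0$ and a compact neighborhood $\mathcal N$ of $\mathcal Z$ with the following property. If $W\in\mathcal N$, $\|\Delta\|_F\le l$ and $\Delta$ is in the cone at $W$, then $\Delta^+$ is in the cone at $W^+$, and
\[
\|\Pi(W^+)\Delta^+\|_F\ge\big(1+\tfrac{\eta d}2\big)\|\Pi(W)\Delta\|_F,\qquad
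\|\nabla\Phi_\lambda(W+\Delta)-\nabla\Phi_\lambda(W)\|_F\ge\tfrac d4\|\Delta\|_F.
\]
Shrink $\mathcal N$ so that $\|\nabla\Phi_\lambda\|_F<dl/16$ on it. Let $\mathcal S$ be the closed set of points whose orbits stay in $\mathcal N$.

Suppose two distinct points of $\mathcal S$ differ by a vector in the cone of norm at most $l$. The second inequality gives $\|\Delta\|_F<l/2$, so $\|\Delta^+\|_F<l$. By induction the difference stays in the cone and stays bounded, which contradicts the first inequality. So $\mathcal S$ has no Lebesgue density point and is a null set.

The GD map is a local diffeomorphism on the ball, so almost every orbit avoids $\mathcal S$. All cluster points of an orbit are critical and have the same objective value. If they are not optimal, the orbit eventually enters $\mathcal S$. This proves the theorem.
\end{proof}

\section{One loss for all small step sizes}

The loss in Theorem \ref{main} depends on $\eta$ through \eqref{gamma} and \eqref{triangular}. With a larger condition number, symmetry can take the place of this tuning.

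\begin{theorem}\label{robust}
For every $\lambda>0$ there are an integer $n$ and a smooth, strongly convex $f:\R^{n\times n}\to\R$ with bounded Hessian such that, for every $r>n$:
\begin{itemize}
\item[(i)] Every critical point of $\Phi_\lambda$ is a global minimizer or a strict saddle.
\item[(ii)] For GD, and for AAL with any fixed $\beta\in[0,1)$, there is $\eta_0>0$ such that the following holds for each $\eta\in(0,\eta_0]$. On a nonempty open set of initial points, the iterates are bounded and do not converge, and all cluster points are critical points with a Hessian eigenvalue $-\lambda$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) holds for any convex $C^2$ loss. At a critical point, balance gives ${\rm rank}(W)\le n<r$, so $Ww=0$ for a unit vector $w$. In the direction $zw^\T$ the Hessian equals $z^\T\Xi z$. If the point is not a strict saddle, then $\Xi\succeq0$, that is, $\|\nabla f(UV^\T)\|\le\lambda$. Together with criticality, this is the optimality condition of \eqref{convex}. We now construct $f$ for part (ii).

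{\bf Step 1: a cylinder with prescribed gradients.} Let $n=2h$, with $h\ge20$ to be chosen, and split $\R^n$ into blocks $\R^2$ indexed by $j\in\mathbb Z/h\mathbb Z$. Put $\tau=h\theta$, and represent $\tau-j$ in $[-h/2,h/2)$. Let $a(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $a(t)=0$ otherwise. For $|\rho|\le1/2$ put
\[
a_j=(1+\rho)a(\tau-j)\in[0,\pi/2),\qquad x_j=(\cos a_j,\sin a_j)^\T,\qquad X(p)=\bigoplus_jx_jx_j^\T.
\]
Since $(\ln a)''<0$, two consecutive positive values $a_j,a_{j+1}$ determine $(\tau,\rho)$ smoothly. So $X(p)$ is an embedding.

Let primes denote values at another point $p'$. By compactness there is $c_1\in(0,1]$, independent of $h$, such that
\begin{equation}\label{far}
\sum_{|\tau-j|\le1}\sin^2(a_j'-a_j)\ge c_1\qquad\text{whenever }|\tau'-\tau|\ge1.
\end{equation}
Let $s(t)\in[-1,c_1/8]$ be smooth, equal to $-1$ for $|t|\le3$ and to $c_1/8$ for $|t|\ge4$. Put
\[
s_j=\lambda s(\tau-j),\qquad S^0(p)=\bigoplus_js_jx_j^\perp(x_j^\perp)^\T.
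\]
We claim that
\begin{equation}\label{support}
\langle S^0(p),X(p')-X(p)\rangle=\sum_js_j\sin^2(a_j'-a_j)<0\qquad(p'\ne p).
\end{equation}
If $|\tau'-\tau|\le1$, every nonzero term has $s_j=-\lambda$. Otherwise at most four terms are positive, each is at most $\lambda c_1/8$, and \eqref{far} applies.

The function $m(\theta)=\sum_j(\partial_\tau a_j)^2$ at $\rho=0$ lies between two positive constants independent of $h$. Also, $s_j=\lambda c_1/8$ on a fraction at least $1-8/h$ of the circle. We can therefore fix $h$ so that
\begin{equation}\label{average2}
\int_0^1s_j\,m\,d\theta>0\qquad\text{for all }j.
\end{equation}

{\bf Step 2: the loss.} Near the cylinder $|\rho|\le1/4$, define $\hat p$ and $N$ by the nearest point as before, and put
\[
g_0(X)=\langle S^0(\hat p),N\rangle+\frac\mu2\|N\|_F^2.
\]
On the cylinder, $g_0=0$ and $\nabla g_0=S^0$. In a tangent direction the Hessian is $\langle\partial S^0,\partial X\rangle=2\lambda\sum_j(\partial a_j)^2>0$. Its normal block is $\mu I$, and its mixed block does not depend on $\mu$. Fix $\mu>\lambda$ so large that the Hessian is positive definite.

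By \eqref{support} and Lemma \ref{extension} in Appendix B, $g_0$ agrees near the cylinder with a smooth, strongly convex $g_1:\mathbb S^n\to\R$ with bounded Hessian. Let $f$ be given by \eqref{fg} with
\[
g(X)=g_1(X)-\lambda\,{\rm tr}(X)+\chi(\|N\|_F/l)\,\psi(\hat p).
\]
Here $l$ is a small tube radius, and $\theta_*$ is so large that $g$ is still strongly convex. This loss depends on neither $\eta$ nor $\beta$.

{\bf Step 3: verification of (A1)--(A3).} Put $A(p)=\bigoplus_jx_j$ and $W(p)=(A(p);A(p))$. Without the term $\psi$, Lemma \ref{hess}(iii) applies with $d=1$ and $s=\lambda$. By flatness, the width-$h$ Hessian $H$ at $W(\theta,0)$ is positive semidefinite, and its kernel $\mathcal K$ is the tangent space of $\{W(p)O\}$.

For AAL we use the linear change of state variables
\[
D=W^k-W^{k-1},\qquad Z=W^k+\frac\beta{1-\beta}D,
\]
and put $\eta'=\eta/(1-\beta)$. If $\mathsf g$ is the pair of partial gradients used in one step, then
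\[
Z^+=Z-\eta'\mathsf g,\qquad D^+=\beta D-\eta\mathsf g,\qquad
\mathsf g=\nabla\Phi_\lambda(Z)+O\big(\|D\|_F+\eta\|\nabla\Phi_\lambda(Z)\|_F\big).
\]
For GD, omit $D$ and put $Z=W$ and $\eta'=\eta$. Let $\Sigma(p)$ be the lift of the state $(W(p);0)$. The step from this state is a smooth linear map applied to $\nabla\Phi_\lambda(W(p))$, which is linear in $\nabla\psi(p)$. This gives (A1).

Along the circle, the derivative of the width-$h$ iteration has the form
\begin{equation}\label{block}
\begin{pmatrix}I-\eta'H+O(\eta^2)&O(\eta)\\O(\eta)&\beta I+O(\eta)\end{pmatrix}.
\end{equation}
A similarity $I+O(\eta)$ splits it into $I-\eta'(H+O(\eta))$ and $\beta I+O(\eta)$. The derivative fixes $\mathcal K\times\{0\}$. Hence, for small $\eta$, its other eigenvalues lie inside the unit disc. Its spectral projector onto $\mathcal K\times\{0\}$ is within $O(\eta)$ of the orthogonal projector.

The orthogonal projection of $\nabla\Phi_\lambda(W(p))$ onto the tangent space of $\{W(p)O\}$ is the gradient of $\psi$ in the induced metric. The $p$ directions are orthogonal to the $\mathbb O^h$ directions, and their metric is $\mathsf M=2\sum_j\nabla a_j\nabla a_j^\T$. So (A2) holds with
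\[
K=\eta'\big(\mathsf M^{-1}+O(\eta)\big),\qquad v=\eta'\big(1/\mathsf M_{11}+O(\eta)\big),\qquad\mathsf M_{11}=2h^2m.
\]

Near the cylinder, $f$ is invariant under conjugation by a sign change of any block. So its gradient is block diagonal at block diagonal matrices. Let $\mathcal D$ consist of the $\Sigma$ near $\mathcal C$ that are block diagonal in $j$, with rank one in each block. Then $\mathcal D$ is locally invariant and $G$ is block diagonal on it.

Along $\mathcal C$, the matrix $G$ has the form \eqref{block} with $\Xi$ in place of $H$. On the quotient in block $j$, the eigenvalues of $\Xi$ are $s_j$, $2\lambda$ and $2\lambda-s_j$, and the least is $s_j$. We may thus take $b_j=-\eta's_j+O(\eta^2)$. By \eqref{average2}, (A3) holds for all small $\eta$.

By Lemma \ref{trap}, all initial points near $[W(p_0)\ \ 0]$ are trapped. At each point of the circle, some $s_j$ equals $-\lambda$. Lemma \ref{hess}(i) completes the proof.
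\end{proof}

\section{Conclusion}

For a general smooth loss, the strict saddle property, the error bound for second-order critical points and the KL property of exponent $1/2$ at global minimizers do not imply that randomly initialized gradient descent solves \eqref{Phi}. For fixed $\lambda$ and equal nonzero singular values, a guarantee for all losses satisfying \eqref{iso} holds precisely up to the order $\delta\asymp1/\sqrt{r^*}$.

Two questions remain open. We do not know whether one loss with small $\delta$ can trap gradient descent for a whole interval of step sizes. We also do not know whether Theorem \ref{sharp} extends to arbitrary singular values with the same dependence on the rank.

\appendix
\section{The proof of Lemma \ref{trap}}

The constants $c,C$ do not depend on $\theta_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $\theta_0\to\infty$, uniformly in the iteration index. We pass to the double cover of the circle, on which all vector bundles have smooth frames.

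We use adapted norms. Suppose a continuous matrix family $A(\theta)$ has spectral radius below a continuous function $a(\theta)$. For large $k_0$, the norm $|u|_\theta=\sum_{i<k_0}a^{-i}\|A^iu\|$ is continuous in $\theta$ and satisfies $|Au|_\theta\le a|u|_\theta$. Changing $A$ or $\theta$ by $o(1)$ costs a factor $1+o(1)$.

Write a matrix near $\mathcal C$ as $x+z$, where $x\in\mathcal P$ and $z$ is a symmetric matrix on $\ker x$. Terms involving the derivative of $G$ are tangent to $\mathcal P$. Hence, in smooth frames,
\begin{equation}\label{zeq}
x^+=\Gamma(x)+O(|z|),\qquad z^+=\overline G(x)\,z\,\overline G(x)^\T+O(|z|^2).
\end{equation}
On $\mathcal P$ choose coordinates $(p,\nu)$ such that $\nu=0$ on $\mathcal T$ and the $\nu$ directions span $E_\theta$ along $\mathcal C$. Let $w$ be the adapted norm of the coordinate of $x$ normal to $\mathcal D$. Note that $T\mathcal P/T\mathcal D$ is a quotient of $T\mathcal P/T\mathcal T$. So (A1), (A2), the invariance of $\mathcal D$ and Taylor's formula give a constant $a<1$ with
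\begin{align}
p^+&=p-K(\theta)\nabla\psi+O\big((|\rho|+|\nu|)(|\nabla\psi|+|\nu|)+|z|\big),\label{peq}\\
|\nu^+|&\le a|\nu|+C(|\nabla\psi|+|z|),\qquad w^+\le aw+C|z|.\label{nueq}
\end{align}
Consider an orbit with $x_0$ within $2\theta_0^{-4}$ of $\Sigma(p_0)$. Write $(\vartheta_k,\rho_k)$ for its $p$ coordinate, with $\vartheta_k$ lifted to $\R$, and put $\omega_k=\omega(\vartheta_k)$. In Steps 1 and 2 we work on an initial segment of the orbit on which $|z_k|\le\omega_k^2$.

\medskip
\noindent{\bf Step 1: the orbit follows the spiral.}
Put $u_k=y_k-y_*(\vartheta_k)$, so that $u_0=O(1/\theta_0)$. Suppose that so far $|u_k|\le c$ and $\vartheta_k\ge\theta_0-1$. Then $\omega_{k+1}/\omega_k=1+o(1)$. By \eqref{gradpsi} and \eqref{nueq},
\[
|\nu_k|\le C(a^k\theta_0^{-4}+\omega_k).
\]
Substitution in \eqref{peq} gives
\begin{align*}
\vartheta_{k+1}-\vartheta_k&=\omega_k\big(v(\vartheta_k)-K_{12}u_k+o(1)\big)+O(a^k\theta_0^{-4}),\\
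\rho_{k+1}-\rho_k&=\omega_k\big(-K_{22}u_k+o(1)\big)+O(a^k\theta_0^{-4}).
\end{align*}
Since $\partial_\rho y=\theta^3$, $\partial_\theta y=O(\theta)$ and $y_*$ is Lipschitz, it follows that
\[
u_{k+1}=(1-K_{22}\vartheta_k^3\omega_k)u_k+o(1)\,\vartheta_k^3\omega_k+O(\vartheta_k^3a^k\theta_0^{-4}).
\]
Here $\vartheta_k^3\omega_k=o(1)$. The last terms have sum $O(1/\theta_0)$, because $\vartheta_k\le\theta_0+k+1$. Hence $u_k=o(1)$. As $v$ is bounded below, we also get $\vartheta_k\ge\theta_0-o(1)$. So both assumptions persist by induction.

The terms $a^k\theta_0^{-4}$ are $o(\omega_k)$ for $k\ge\theta_0$. For these $k$,
\begin{equation}\label{speed}
\vartheta_{k+1}-\vartheta_k=\omega_k\big(v(\vartheta_k)+o(1)\big),\qquad0\le\omega_{k+1}^{-1}-\omega_k^{-1}=o(1).
\end{equation}
In particular, $\omega_k^{-1}\le C(\theta_0)+o(1)k$ for all $k$.

\medskip
\noindent{\bf Step 2: contraction on average.}
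Let $T_k$ be the block triangular matrix of $\overline G$ at the point of $\mathcal D$ nearest to $x_k$. In adapted norms, its $i$th diagonal block has norm at most $\exp(b_i(\vartheta_k)+o(1))$.

By (A3), there are $c>0$ and periodic $C^1$ functions $\Lambda_i$ with $b_i+2c\le v\Lambda_i'$. By \eqref{speed}, for $k\ge\theta_0$,
\[
b_i(\vartheta_k)+2c\le\frac{\Lambda_i(\vartheta_{k+1})}{\omega_{k+1}}-\frac{\Lambda_i(\vartheta_k)}{\omega_k}+o(1).
\]
The right side telescopes. So the product of the $i$th diagonal blocks from step $k$ to step $l-1$ has norm at most $C(\theta_0)\exp(-c(l-k)+C/\omega_l)$.

If there are $s$ diagonal blocks, each block of $T_{l-1}\cdots T_k$ is a sum of at most $C(l-k+1)^s$ terms. Each term contains at most $s$ runs of diagonal blocks, separated by bounded factors. Therefore
\begin{equation}\label{product}
\|T_{l-1}\cdots T_k\|^2\le C_0\,e^{-c(l-k)+\varepsilon l},
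\end{equation}
where $\varepsilon=o(1)$ and $C_0$ depends only on $\theta_0$.

\medskip
\noindent{\bf Step 3: nonlinear stability.}
We use the standard argument for nonuniform contractions; see \cite{BP}. Suppose that $|z_k|\le\zeta e^{-ck/2}$ for $k<l$, where $\zeta$ is small in terms of $\theta_0$. Since $\omega_k^{-1}$ grows at most linearly, this implies $|z_k|\le\omega_k^2$. So Steps 1 and 2 apply.

By \eqref{nueq}, $w_k+|z_k|\le e^{-c'k}$ for some $c'>0$ independent of $\theta_0$. Take $\theta_0$ so large that $\varepsilon<\min(c',c/2)$. By \eqref{zeq},
\[
z_{k+1}=T_kz_kT_k^\T+O\big((w_k+|z_k|)|z_k|\big).
\]
Put $\hat z_k=|z_k|e^{(c-\varepsilon)k}$. Variation of constants and \eqref{product} give
\[
\hat z_l\le C_0\hat z_0+CC_0\sum_{k<l}e^{-(c'-\varepsilon)k}\hat z_k.
\]
The discrete Gronwall inequality yields $\hat z_l\le C_1|z_0|$, with $C_1$ depending only on $\theta_0$. If $|z_0|\le\zeta/C_1$, the assumed bound therefore holds at step $l$, and so at all steps.

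Thus $z_k\to0$. By \eqref{speed}, $\vartheta_k\to\infty$ with increments tending to zero. It follows that $\rho_k\to0$ and $\nu_k\to0$. The cluster points of the orbit are exactly the points of $\mathcal C$.\qed

\section{A convex extension lemma}

The smoothing step in the next proof follows Ghomi \cite{Gh}.

\begin{lemma}\label{extension}
Let $g_0$ be smooth near a compact subset $\mathcal X$ of a Euclidean space, with positive definite Hessian on $\mathcal X$. Suppose that $g_0(X')>g_0(X)+\langle\nabla g_0(X),X'-X\rangle$ for all distinct $X,X'\in\mathcal X$. Then $g_0$ agrees near $\mathcal X$ with a globally defined, smooth, strongly convex function with bounded Hessian.
\end{lemma}

\begin{proof}
There are $c>0$ and a compact neighborhood $\mathcal N$ of $\mathcal X$ such that
\[
g_0(X')\ge g_0(X)+\langle\nabla g_0(X),X'-X\rangle+\frac c2\|X'-X\|^2\qquad(X,X'\in\mathcal N).
\]
For close pairs this follows from the Hessian, and for the other pairs from compactness. Let $\hat g(X')$ be the maximum of the right side over $X\in\mathcal N$. Then $\hat g=g_0$ on $\mathcal N$, and $\hat g-\frac c2\|\cdot\|^2$ is convex and Lipschitz.

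A mollification $\hat g_\varepsilon$ is therefore smooth and $c$-strongly convex, and has bounded Hessian. It tends to $g_0$ in $C^2$ on compact subsets of the interior of $\mathcal N$. Let $\varphi$ be a smooth cutoff supported in that interior and equal to one near $\mathcal X$. For small $\varepsilon$, the function $\hat g_\varepsilon+\varphi(g_0-\hat g_\varepsilon)$ has the required properties.
\end{proof}

\end{document}
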